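\documentclass[12pt,a4paper]{article}
\usepackage[margin=20mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Def}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newcommand{\E}{\mathsf E}
\renewcommand{\Pr}{\mathsf P}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Nearly Efficient Teamwork with Limited Liability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much money the members of a team must be able to lose for nearly efficient cooperation to be enforceable, even against collusion. Our projects are finite and dynamic, with risk-neutral players, hidden actions and hidden independent chance events. Cs\'oka's mechanism guarantees each player an expected utility, and these guarantees add up to the optimum. But it can charge an honest player an amount that grows linearly with the length of the project.

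We let player $i$ fall at most $B_i$ below his guarantee. For known capabilities, we construct a budget-balanced mechanism whose guarantees add up to within $\sum_i\Delta_i e^{-B_i/\Delta_i}$ of the optimum. Here $\Delta_i$ bounds the expected damage that $i$ can add, at any state, by sabotaging the efficient plan. This is exactly the best possible worst-case bound. A second mechanism loses at most $8\sum_i R_ie^{-B_i/(5R_i)}$, where $R_i$ is the largest change in the total value that the actions and the luck of $i$ can make. Neither bound depends otherwise on the length or the size of the project. Both hold in every Nash equilibrium, and both limit the gain of every coalition. For a principal and one limited agent, the first bound is optimal up to a factor of $30$ even if only one good Nash equilibrium is required.
\end{abstract}

\section{Introduction}

Consider a large project carried out by several contractors. Each of them makes decisions that nobody else sees, and has good or bad luck that nobody else can verify. Cs\'oka \cite{Cs06} showed how to make such a team work efficiently. Whenever a player reports a chance event, he is paid the resulting change in the expected value of the project. For an honest player this is a fair bet, and everybody else is insured against the report. Hence every player can secure a fixed expected utility against all the others, and these amounts add up to the optimum.

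The difficulty is that fair bets can be lost many times in a row. We will see a project worth at most $3$ in which an honest contractor may owe an arbitrarily large sum. A real contractor posts a deposit and cannot be made to pay more. We cannot simply forgive the excess, because then the others are no longer insured. Nor can we dismiss it as unlikely, because the others may be able to prolong his run of bets on purpose. The appendix of \cite{Cs06} raises the problem of limited liability and suggests finding an insurer, but it leaves the attainable efficiency open.

We determine the worst-case cost of limited liability in the finite version of that model, with risk-neutral players and known capabilities. Suppose that player $i$ may end at most $B_i$ below his guaranteed expected utility. Let $\Delta_i$ be the largest expected damage he can add by sabotaging the efficient plan, from any state and whoever else is already sabotaging it. Then the guarantees can be made to add up to the optimum minus
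\begin{equation}\label{main}
\sum_i \Delta_i\, e^{-B_i/\Delta_i},
\end{equation}
and no smaller expression in these parameters works for all projects. The mechanism is explicit and balances the budget. It does not need any player with unlimited funds.

The damage depends on how the plan reacts to reports, so we also give a bound that refers to no plan. Let $R_i$ be the most by which the total value can change if we alter the actions and the luck of $i$, keeping those of the others. For example, suppose that a contractor in a precedence network can vary his costs by $c$ and his total working time by $x$ days. If he matters to the others only through the completion time, and a day of delay costs $\alpha$, then $R_i\le c+\alpha x$. We prove that deposits of $5R_i\ln(8/\eps)$ keep the loss within $\eps\sum_iR_i$. Thus the deposit of a contractor can be set by the size of his own job, however long the project is and however many or large his partners are. The logarithm cannot be avoided.

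Finally, we let the capabilities be private information. A second-price tender then makes truthfulness an approximate equilibrium with the same error bounds. This last result concerns unilateral deviations only.

\section{Example}\label{example}

We call the following project the \textbf{race}. There is a principal (she) and an agent (he), and there are $k$ rounds. In each round, the agent first makes an attempt, which succeeds with probability $1/2$. A success ends the race and is worth $3$ to the principal. After a failure, the principal's market closes with probability $1/2$, which ends the race with value $0$. If the race is undecided after $k$ rounds, then the agent delivers a fallback product worth $2$. There are no costs. The agent can secretly skip any attempt or withhold the fallback product, and the principal can secretly close the market.

With honest play, the expected value is $2$ before each attempt. A success raises it to $3$, and a failure lowers it to $1$. So the mechanism of \cite{Cs06} pays the agent $1$ for a success and charges him $1$ for each failure. This guarantees $0$ to him and $2$ to the principal, in expectation.

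The agent can never destroy more than $2$ of expected value. Still, he may owe $k$, because each time the market stays open, the value returns to $2$ and he has to bet again. Proposition~\ref{race} will show that no mechanism attains the full guarantees with a liability bounded independently of $k$.

\section{The mechanism -- via the example}

We open an account for the agent and put his deposit $B$ in it. When his balance is $g$, we \emph{evaluate} the project as if he were a saboteur with probability $e^{-g/2}$. The number $2$ in the exponent is the damage he can cause. A saboteur makes an undecided race worthless, so before an attempt the evaluation is $2(1-e^{-g/2})$.

There is one rule. After each attempt, the balance is reset so that \emph{the evaluation minus the balance does not change}. A success gives the new balance $g+1+2e^{-g/2}$. A failure gives the solution $g'\ge0$ of $g'+e^{-g'/2}=g-1+2e^{-g/2}$.
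\begin{center}
\begin{tabular}{l|cccc}
balance before the attempt & $6$ & $3$ & $1$ & $0$\\ \hline
after a success & $7.10$ & $4.45$ & $3.21$ & $3$\\
after a failure & $5.02$ & $2.10$ & $0.39$ & $0$
\end{tabular}
\end{center}
At the end, the agent takes his balance home. With a large balance, he faces almost the original bet. With a small balance, the bet is tilted in his favor, and the balance never becomes negative. So an honest agent gets back at least his deposit in expectation, whatever the principal does.

The principal pays for these favorable bets. But no report of the agent changes her position, as measured by the evaluation. Therefore she can secure the initial evaluation $2-2e^{-B/2}$. With $B=20$, this is within $10^{-4}$ of the optimum for every $k$.

\section{Related literature and results}

\noindent\textbf{Problem A.} \emph{Unlimited liability.}
\smallskip

Athey and Segal \cite{AS} and Bergemann and V\"alim\"aki \cite{BV} constructed efficient dynamic mechanisms. Implementation by guarantees is due to Cs\'oka \cite{Cs06,Cs21}. It was developed into the Guaranteed Utility Mechanism by Cs\'oka, Liu, Rodivilov and Teytelboym \cite{CLRT}, and into an equilibrium concept by Cs\'oka, Pongr\'acz and Rodivilov \cite{CPR}; see the survey \cite{Cs26}. We take the model, the goal and Proposition~\ref{equilibria} from this line of work. If nobody has a liability limit, then both of our mechanisms reduce to the payment rule of \cite{Cs06}.

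\bigskip\noindent\textbf{Problem B.} \emph{Limited liability without guarantees.}
\smallskip

Holmstr\"om \cite{Ho} showed the conflict between incentives and budget balance in teams. Legros and Matthews \cite{LM} showed that large liabilities can make static partnerships nearly efficient. In dynamic contracting, promised utility is a standard state variable \cite{SS}. It is combined with limited liability in \cite{BMRV}, and bank accounts serve a similar purpose in dynamic auctions \cite{MPTZ}. Prior-free revenue bounds under limited liability are given in \cite{BSW}. Our balances are promised utilities in this sense. The additional requirement here is that the promise to each player must survive arbitrary behavior of all the others.

\bigskip\noindent\textbf{Problem C.} \emph{Guarantees with small transfers.}
\smallskip

Cs\'oka and Viczi\'an \cite{CV} minimize the variances of the utilities and of the transfers among exact implementations by guarantees. We bound the worst case instead, which forces us to give up exactness. The transfer-free mechanisms of \cite{CLRT,Cs25} use virtual budgets and exclude a player who exceeds them. For $T$ repetitions of an allocation problem, the budgets and the losses in \cite{Cs25} are of order $\sqrt T\ln T$. Our write-off rule is related to this exclusion. In a repeated problem, the influence of a player grows with $T$, and we do not improve on those rates.

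\bigskip\noindent\textbf{Techniques.}
\smallskip

The gains of one player in \cite{Cs06} form a transform of the martingale of project values. Burkholder's method \cite{Bu} bounds such transforms by special functions, and this suggested the exponential rate. Those bounds do not apply directly, because the reported values need not be a martingale when others cheat. Our evaluation is Owen's multilinear extension \cite{Ow} of the values under sabotage. Such values are familiar from collective coin flipping \cite{BL}. Our second mechanism uses the risk-sensitive recursion of \cite{HM}. Its test of each player by a nonnegative martingale is related to the blame functions of \cite{AGHSS}.

\section{Definitions, the model and the goals}

\subsection{The model}

The players are $N=\{0,1,\dots,n\}$. Player $0$ is the principal and the others are agents. A \textbf{project} has finitely many steps. Step $t$ has an \textbf{owner} in $N$ and finite nonempty sets of actions $A_t$, chance events $\Omega_t$ and consequences $K_t$. It runs as follows.
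\begin{itemize}
\item The owner privately chooses $a_t\in A_t$.
\item He privately observes $\omega_t\in\Omega_t$, drawn from a fixed distribution $P_t$ independently of everything earlier.
\item A public consequence $c_t\in K_t$ appears. It is a function of $c_1,\dots,c_{t-1}$ and of the actions and chance events in the owner's steps up to and including $t$.
\end{itemize}
The \textbf{valuation} $v_i$ is a function of all consequences and of the actions and chance events of $i$. An \textbf{execution} is any sequence $\xi=(a_t,\omega_t)_t$, and $W(\xi)=\sum_iv_i(\xi)$. A \textbf{history} $h$ is an initial segment of an execution. A \textbf{plan} $\sigma$ chooses the next action after each history. Let $V_\sigma$ be the expectation of $W$ under $\sigma$, and let $V=\max_\sigma V_\sigma$. No behavior of the players gives more than $V$ in expectation. A plan attaining $V$ is efficient.

We assume that after every history and action, each element of $K_t$ is produced by some $\omega\in\Omega_t$. This can be arranged by adding chance events of probability $0$, which stand for broken promises. Such events are included in all maxima and minima below.

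Finite capability trees \cite{Cs06} with distinct time points can be written in this form. We let $\omega_t$ be a random seed that determines the branch. If the player sees only the branch, then he can draw the seed from its conditional distribution himself. Until Section~\ref{tender}, the project is known to the planner, and only its execution is hidden.

In a \textbf{mechanism}, the planner exchanges messages with the players and may randomize. At the end, she sets payments $p_i$ with $\sum_ip_i=0$, based on the messages and the consequences. Player $i$ maximizes the expectation of $u_i=v_i+p_i$, and these expectations are assumed to be finite. A \textbf{strategy} uses only the information of its player. A \textbf{joint deviation} of a set of players may use the entire past, including the earlier hidden moves and chance events of the others.

\subsection{Goal}

Each player has a liability limit $B_i\in[0,\infty]$. He is \textbf{limited} if $B_i<\infty$, and $\Lambda$ denotes the set of limited players. The case $\Lambda=N$ is allowed.

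\begin{Def}\label{guar}
A mechanism \textbf{guarantees} $(C_i)_{i\in N}$ \textbf{with liabilities} $(B_i)_{i\in N}$ if each player $i$ has a strategy $\tau_i$ such that, against every joint deviation of the others,
\[
\E u_i\ge C_i\qquad\text{and}\qquad u_i\ge C_i-B_i\ \text{ almost surely}.
\]
The \textbf{loss} is $V-\sum_iC_i$.
\end{Def}

Constant payments redistribute the $C_i$ freely, so only their sum matters. For example, the principal may give $C_i=0$ to every agent and keep the rest. Then participation is individually rational for the agents, and $B_i$ is the most that an honest agent can lose.

\begin{Proposition}[\cite{Cs06,CPR}]\label{equilibria}
If the loss is at most $L$, then every Nash equilibrium has expected total utility at least $V-L$. Moreover, no coalition gains more than $L$ in total by a joint deviation from $(\tau_i)_{i\in N}$.
\end{Proposition}

\begin{proof}
In an equilibrium, player $i$ gets at least $C_i$, since he could switch to $\tau_i$. A deviating coalition $J$ gets at most $V-\sum_{i\notin J}C_i\le\sum_{i\in J}C_i+L$.
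\end{proof}

\subsection{Damage and influence}

Fix a plan $\sigma$, and consider the histories whose actions follow it. Write $h\omega$ for $h$ extended by the planned action and the chance event $\omega$. For $S\subseteq\Lambda$, we define the value when the players in $S$ are saboteurs. On executions, $V^S=W$. Before step $t$,
\[
V^S(h)=\begin{cases}\min_{\omega\in\Omega_t}V^S(h\omega)&\text{if the owner of step $t$ is in }S,\\ \E_{\omega\sim P_t}V^S(h\omega)&\text{otherwise.}\end{cases}
\]
Clearly, $V^S$ is nonincreasing in $S$, and $V^\emptyset$ starts from $V_\sigma$.

\begin{Def}
The \textbf{damage} of $i\in\Lambda$ under $\sigma$ is the maximum of $V^S(h)-V^{S\cup\{i\}}(h)$ over these histories $h$ and all $S\subseteq\Lambda$. The \textbf{influence} of $i$ is the maximum of $W(\xi)-W(\xi')$ over all executions $\xi,\xi'$ that differ only in the steps of $i$.
\end{Def}

Both are at most $\max W-\min W$, and both can be much smaller. In the race, the agent has damage $2$ and influence $3$. From now on, $\Delta_i>0$ and $R_i>0$ denote upper bounds on the damage and the influence of $i$.\footnote{A player with damage or influence $0$ can be treated as unlimited in the corresponding mechanism, because his balance will never decrease. His term in our bounds is then $0$.}

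\section{The mechanisms}

The two mechanisms use the same protocol. In each step, the planner recommends an action. Then the owner reports a chance event which, with the recommendations and his earlier reports, explains the observed consequence. If he does not, then the planner chooses such an event for him. The recommendations and the reports form the \textbf{reported execution} $\hat\xi$, which has the same consequences as the real one.

The \textbf{truthful strategy} $\tau_i$ obeys the recommendations and reports the true chance events. Whatever the others do, each report of a truthful player has conditional distribution $P_t$ given the past, and $v_i(\hat\xi)$ is his true valuation.

Each player has a \textbf{balance} $g_i$. It starts from $B_i$ if $i\in\Lambda$ and from $0$ otherwise, and it changes only in his own steps. With constants $\gamma_i$, the payments are
\begin{equation}\label{pay}
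p_i=\gamma_i+\big(g_i^{\rm end}-g_i^{\rm start}\big)-v_i(\hat\xi).
\end{equation}
We will show that the balances of the limited players stay nonnegative under all reports. In particular, if $\gamma_i\ge0$ and the valuations of $i$ are costs ($v_i\le0$), then he is never asked to pay more than $B_i$, even if he cheats.

\subsection{The trust mechanism}

The planner recommends the actions of $\sigma$. For a vector $g$ of balances, let $S(g)$ be the random set containing each $i\in\Lambda$ independently with probability $e^{-g_i/\Delta_i}$. The \textbf{evaluation} of a reported history $h$ is
\[
F(h,g)=\E\,V^{S(g)}(h).
\]
After each report, the balance of the owner is reset so that
\begin{equation}\label{inv}
F(h,g)-\sum_{j\in N}g_j
\end{equation}
keeps its value. The constants $\gamma_i$ add up to the initial evaluation. The set $S(g)$ is never drawn; the mechanism is deterministic.

\subsection{The write-off mechanism}\label{writeoff}

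Here the balances also affect the recommendations. Relabel the players so that $\Lambda=\{1,\dots,m\}$ and $R_1\ge\dots\ge R_m$. For $S\subseteq\Lambda$, let $W_S(\xi)$ be the minimum of $W$ over the executions that agree with $\xi$ outside the steps of $S$. Then $W_S$ does not depend on the steps of $S$, and
\begin{equation}\label{WS}
0\le W_S-W_{S\cup\{j\}}\le R_j .
\end{equation}

Let $H$ be a function on executions and let $0\le k\le m$. We define values $U_k^H(h,y)$ for histories $h$ and \textbf{betting budgets} $y\in[0,\infty)^k$. On executions, $U^H_k=H$. If the owner of the next step is not in $\{1,\dots,k\}$, then
\begin{equation}\label{rec1}
U^H_k(h,y)=\max_a\ \E\,U^H_k(ha\omega,y).
\end{equation}
If the owner is $j\in\{1,\dots,k\}$, then
\begin{equation}\label{rec2}
U^H_k(h,y)=\max_{a,\beta}\ -R_j\ln\E\exp\bigg(-\frac{U^H_k\big(ha\omega,\,y+\beta(\omega)e_j\big)-\beta(\omega)}{R_j}\bigg).
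\end{equation}
Here $e_j$ is the $j$th unit vector. The \textbf{bet} $\beta\colon\Omega_t\to[-y_j,\infty)$ has mean $0$ and vanishes on the events of probability $0$. The feasible bets form $y_j$ times a fixed compact set. So, by induction, the values are continuous in $y$ and the maxima exist.

The mechanism keeps the reported history $h$, budgets $y$, balances $g$ and a set $S$ of \textbf{written-off} players. Initially, $y_j=4B_j/5$ and $S=\{j\in\Lambda:B_j<5R_j\}$. The evaluation is $\Phi=U_m^{W_S}(h,y)$. A step with owner $j$ runs as follows.
\begin{enumerate}
\item The planner recommends a maximizing action in the recursion for $\Phi$. If $j\in\Lambda\setminus S$, then she also takes the corresponding maximizing bet $\beta$.
\item After the report $\omega$, she extends $h$, and adds $\beta(\omega)$ to $y_j$ if there was a bet.
\item She adds the resulting change of $\Phi$ to $g_j$.
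\item If $j\in\Lambda\setminus S$ and now $g_j-y_j<R_j$, then she puts $j$ into $S$. She adds the resulting change of $\Phi$ to $g_j$ as well.
\end{enumerate}
The constants $\gamma_i$ add up to the initial value of $\Phi$. In addition to \eqref{pay}, the principal receives $W(\hat\xi)-W_S(\hat\xi)\ge0$, with the final set $S$.

\section{Results}

The first two theorems hold for every project in our model and for all liability limits.

\begin{Theorem}\label{trust}
For every plan $\sigma$ with damage bounds $\Delta_i$, the trust mechanism guarantees a vector $(C_i)$ with liabilities $(B_i)$ such that
\[
\sum_{i\in N}C_i\ \ge\ V_\sigma-\sum_{i\in\Lambda}\Delta_ie^{-B_i/\Delta_i}.
\]
Truthful play executes $\sigma$ exactly. If $\sigma$ is efficient, then the loss is at most \eqref{main}.
\end{Theorem}

\begin{Theorem}\label{infl}
With influence bounds $R_i$, the write-off mechanism guarantees a vector $(C_i)$ with liabilities $(B_i)$ and with loss at most
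\[
8\sum_{i\in\Lambda}R_i\,e^{-B_i/(5R_i)}.
\]
\end{Theorem}

The bound of Theorem~\ref{trust} is exact in the worst case, for any number of agents.

\begin{Theorem}\label{tight}
Let $\Delta_i,B_i\in(0,\infty)$ for $i=1,\dots,n$, let $B_0=\infty$ and let $\delta>0$. There is a project with an efficient plan under which agent $i$ has damage at most $\Delta_i$, such that every mechanism with liabilities $(B_i)$ has loss at least $\sum_{i=1}^n\Delta_ie^{-B_i/\Delta_i}-\delta$.
\end{Theorem}

One might suspect that this loss is the price of our strong solution concept. For two players, most of the exponential bound survives under a much weaker one: only the constant factor changes.

\begin{Theorem}\label{nash}
Let $\Delta,B\in(0,\infty)$. There is a project with an unlimited principal and one agent, whose damage under an efficient plan is at most $\Delta$, with the following property. Take any mechanism, even one that burns money ($p_0+p_1\le0$). Take any Nash equilibrium in which $u_1\ge\E u_1-B$ almost surely. Then
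\[
\E(u_0+u_1)\le V-\tfrac1{30}\,\Delta e^{-B/\Delta}.
\]
\end{Theorem}

The exponent in Theorem~\ref{infl} is optimal up to a constant factor.

\begin{Proposition}\label{race}
In the race with $k\ge B+2$ rounds, every mechanism with $B_1=B$ has loss at least $4^{-B-2}$. After rescaling the race to influence $R$, this bound is $\frac R{48}\,64^{-B/R}$.
\end{Proposition}

We prove the two positive results here and the three negative ones in Section~\ref{negative}.

\subsection{Proofs about the trust mechanism}

The evaluation is affine in each of the probabilities $e^{-g_i/\Delta_i}$. This reduces every step to the following statement about one balance.

\begin{Lemma}\label{step}
Let $\Delta>0$ and $f(g;A,Z)=A-e^{-g/\Delta}(A-Z)-g$. Let $g\ge0$ and $0\le A-Z\le\Delta$. Let $A',Z'$ be functions on a finite probability space with $\E A'=A$. Assume that $Z'\ge Z$ and $0\le A'-Z'\le\Delta$ at every point. Then at every point there is a unique $g'\ge0$ with $f(g';A',Z')=f(g;A,Z)$, and $\E g'\ge g$.
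\end{Lemma}

\begin{proof}
By scaling and shifting, we may assume that $\Delta=1$ and $Z=0$. Then $0\le A\le1$ and $A'\ge Z'\ge0$. Both $f(\cdot\,;A,0)$ and $f(\cdot\,;A',Z')$ decrease strictly to $-\infty$ on $[0,\infty)$. Moreover,
\[
f(0;A',Z')=Z'\ge0=f(0;A,0)\ge f(g;A,0).
\]
So $g'$ exists and is unique. If $g=0$, then we are done. Otherwise, put
\[
\alpha=e^{-g},\qquad \kappa=\frac{1-A}{1-\alpha}\ge0,\qquad s=\frac{A'-A}{A+\kappa}.
\]
Note that $A+\kappa=1+\alpha\kappa\ge1$. Since $\E s=0$, it is enough to prove that $g'\ge g+s$. We may assume that $g+s\ge0$.

We have $A+s\kappa\ge0$. This is clear for $s\ge0$, and for $s<0$ it follows from $A+s\kappa=A'-sA$. Therefore,
\[
e^s(A+s\kappa)\ge(1+s)(A+s\kappa)=A'+s^2\kappa\ge A'.
\]
Using this and $Z'\ge0$, we get
\begin{align*}
f(g+s;A',Z')&\ge A'-\alpha e^{-s}A'-g-s\\
&\ge A+s(A+\kappa)-\alpha(A+s\kappa)-g-s=f(g;A,0).
\end{align*}
As $f(\cdot\,;A',Z')$ is strictly decreasing, $g'\ge g+s$.
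\end{proof}

\begin{proof}[Proof of Theorem~\ref{trust}]
Consider a step of a limited player $i$ after the reported history $h$. Let $S'=S(g)\setminus\{i\}$. Its distribution depends only on the other balances, so it is not changed by this step. Put
\[
A=\E V^{S'}(h),\qquad Z=\E V^{S'\cup\{i\}}(h),
\]
and define $A'(\omega)$ and $Z'(\omega)$ in the same way at $h\omega$. Then $F(h,g)-g_i=f(g_i;A,Z)$ with $\Delta=\Delta_i$, and similarly after the report. The recursion for $V^S$ gives $\E A'=A$ and $Z'\ge Z$. The damage bound puts $A-Z$ and $A'-Z'$ in $[0,\Delta_i]$. By Lemma~\ref{step}, the new balance is well defined and nonnegative after every report. If $i$ is truthful, then its conditional expectation is at least $g_i$.

In a step of an unlimited player, his balance changes by $F(h\omega,g)-F(h,g)$. This has conditional mean $0$ if he is truthful.

Thus the balance of a truthful player is a submartingale against every joint deviation. By \eqref{pay}, his utility is $\gamma_i+g_i^{\rm end}-g_i^{\rm start}$. So Definition~\ref{guar} holds with $C_i=\gamma_i$.

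Let $F_0$ be the initial evaluation. The final evaluation is $W(\hat\xi)$, so by \eqref{inv}, the balances grow by $W(\hat\xi)-F_0$ in total. Hence $\sum_ip_i=0$. Finally, $V^S\ge V^\emptyset-\sum_{i\in S}\Delta_i$, which gives
\[
\sum_iC_i=F_0\ge V_\sigma-\sum_{i\in\Lambda}\Delta_ie^{-B_i/\Delta_i}.\qedhere
\]
\end{proof}

\subsection{Proofs about the write-off mechanism}

Backward induction in \eqref{rec1} and \eqref{rec2} gives two properties.
\begin{itemize}
\item[(a)] $U_k^H$ is monotone in $H$, and $U_k^{H+c}=U_k^H+c$ for constants $c$.
\item[(b)] Suppose that $H$ does not depend on the steps of $j$. Then $U_k^H$ depends neither on these steps nor on $y_j$, and it does not change when a step of $j$ is appended. If $j=k$, then $U_k^H=U_{k-1}^H$.
\end{itemize}
For (b), note that with a constant continuation value, $\beta=0$ is optimal in \eqref{rec2} by Jensen's inequality.

The initial value of $U_0^W$ is $V$. We pass from $U_0^W$ to $U_m^W$ one player at a time. The next lemma shows that the cost of adding player $k$ depends only on his own parameters. This is where the order $R_1\ge\dots\ge R_m$ is used.

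\begin{Lemma}\label{hybrid}
Let $1\le k\le m$, $R=R_k$ and $\psi(x,D)=e^{(1-x/R)/4}(5-e^D)$. For a history $h$ and $y\in[0,\infty)^{k-1}$, put
\[
U=U^W_{k-1}(h,y),\qquad Z=U^{W_{\{k\}}}_{k-1}(h,y),\qquad D=(U-Z)/R.
\]
Then $0\le D\le1$, and for every $x\ge0$,
\begin{equation}\label{claim}
U_k^W\big(h,(y,x)\big)\ge U-R\ln\big(1+\psi(x,D)\big).
\end{equation}
\end{Lemma}

\begin{proof}
The bounds on $D$ follow from (a) and \eqref{WS}. In particular, $\psi>0$. If $x\le R$, then $1+\psi(x,D)\ge6-e\ge e^D$. In this case \eqref{claim} follows from
\[
U_k^W\ge U_k^{W_{\{k\}}}=Z=U-RD.
\]

For $x>R$, we use backward induction. On executions, the claim is clear. Otherwise, let $j$ be the owner of the next step. We use an action that is optimal for $U$, and if $1\le j<k$, then also the bet that is optimal for $U$. Primes denote the quantities after the step, and $\psi'$ is the value of $\psi$ there. We write $\psi$ for $\psi(x,D)$.

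\medskip\noindent\textbf{Case 1:} $j=k$.
By (b), $Z'=Z$. By \eqref{rec1}, $\E U'=U$, so $\E D'=D$. On the events of positive probability, take $\beta=U'-U=R(D'-D)$. This bet is feasible because $x>R$. The induction hypothesis and \eqref{rec2} give
\[
U_k^W\big(h,(y,x)\big)\ge U-R\ln(1+\E\psi').
\]
Here
\[
\psi'=\psi(x+\beta,D')=e^{(1-x/R+D)/4}\big(5e^{-D'/4}-e^{3D'/4}\big).
\]
The function $5e^{-z/4}-e^{3z/4}$ has second derivative $(5e^{-z/4}-9e^{3z/4})/16$, which is negative for $z\ge0$. So $\E\psi'\le\psi$ by Jensen's inequality.

\medskip\noindent\textbf{Case 2:} $1\le j<k$.
Let $r=R/R_j\le1$. Since the action and the bet are optimal for $U$,
\[
Q(\omega)=P_t(\omega)\exp\big((U-U'+\beta)/R_j\big)
\]
is a probability distribution. The same action and bet are feasible in the recursion for $Z$. Hence
\[
Z\ge-R_j\ln\E e^{-(Z'-\beta)/R_j}=U-R_j\ln\E_Qe^{rD'}.
\]
This says that $\E_Qe^{rD'}\ge e^{rD}$. The function $z^r$ is concave, so $\E_Qe^{D'}\ge e^D$, and therefore $\E_Q\psi'\le\psi$. By the induction hypothesis and concavity again,
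\[
U_k^W\big(h,(y,x)\big)\ge U-R_j\ln\E_Q\big[(1+\psi')^r\big]\ge U-R\ln(1+\E_Q\psi')\ge U-R\ln(1+\psi).
\]

\medskip\noindent\textbf{Case 3:} $j\notin\{1,\dots,k\}$.
Now $\E U'=U$ and $\E Z'\le Z$. Thus $\E D'\ge D$, which gives $\E e^{D'}\ge e^D$ and $\E\psi'\le\psi$. Therefore,
\[
U_k^W\big(h,(y,x)\big)\ge\E\big[U'-R\ln(1+\psi')\big]\ge U-R\ln(1+\psi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{infl}]
Write $\rho_j=R_je^{-B_j/(5R_j)}$, and let $S_0$ be the initial set of written-off players. For $x=4B_k/5$, we have
\[
R_k\ln\big(1+\psi(x,D)\big)\le R_k\,\psi(x,D)\le4e^{1/4}\rho_k.
\]
Apply Lemma~\ref{hybrid} at the empty history for $k=1,\dots,m$. Then replace $W$ by $W_{S_0}$. By (a) and \eqref{WS}, this costs at most $R_j\le e\rho_j$ for each $j\in S_0$. So the initial evaluation satisfies
\begin{equation}\label{Phi0}
\Phi_0\ge V-4e^{1/4}\sum_{j\in\Lambda}\rho_j-e\sum_{j\in S_0}\rho_j.
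\end{equation}

\emph{Budget balance.} Every change of $\Phi$ is added to one balance. So the balances grow by $W_S(\hat\xi)-\Phi_0$ in total. With the extra payment to the principal, this gives $\sum_ip_i=0$.

\emph{Liability.} By (b), the balance of a written-off player no longer changes. Before a step of $j\in\Lambda\setminus S$, we have $g_j\ge y_j+R_j\ge R_j$. By (b), the number $Z=U_m^{W_{S\cup\{j\}}}(h,y)$ is not changed by the step. By (a) and \eqref{WS}, $\Phi$ lies in $[Z,Z+R_j]$ before the step, after the report, and after a possible write-off. Hence $g_j$ stays nonnegative, and the write-off itself costs $j$ at most $R_j$.

\emph{Expected utility.} The balance of a truthful unlimited player is a martingale by \eqref{rec1}. So he secures $C_j=\gamma_j$, and so does every $j\in S_0$.

Let $j\in\Lambda\setminus S_0$ be truthful, and consider his reserve $z=g_j-y_j$. It starts from $B_j/5$. Until he is written off, items 2 and 3 of each of his steps change it by $\zeta=\Phi'-\Phi-\beta$. By \eqref{rec2}, conditionally on the past,
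\[
\E e^{-\zeta/R_j}=1.
\]
This has two consequences. First, $\E\zeta\ge0$. Since $\E\beta=0$, the changes of $g_j$ other than the write-off have nonnegative conditional means. Second, $\exp\big((B_j/5-z)/R_j\big)$, stopped just before the write-off, is a nonnegative martingale starting from $1$. A write-off requires it to exceed $e^{B_j/(5R_j)-1}$. So a write-off has probability at most $e^{1-B_j/(5R_j)}$, whatever the others do. Therefore $j$ secures $C_j=\gamma_j-e\rho_j$, and his utility is always at least $\gamma_j-B_j\ge C_j-B_j$.

Together with \eqref{Phi0}, the loss is at most $(4e^{1/4}+e)\sum_j\rho_j\le8\sum_j\rho_j$.
\end{proof}

\section{Negative results}\label{negative}

\subsection{Faking bad luck}

In each step where our deviations act, the owner has a \emph{spoiling action} and a \emph{bad event}, and either of them produces the same unfavorable consequence. We add events of probability $0$ as required by the model, and do not mention them again.

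Fix a mechanism and a strategy profile. A \emph{play} is the complete record of the game. In this section, $\Pr$ and $\E$ refer to its distribution under the fixed profile. A player \textbf{fakes} a step if he secretly takes the spoiling action, and then continues his strategy as if he had taken the prescribed action and seen the bad event. The record with these substitutions is the \textbf{apparent play}. It has the real consequences, messages and payments.

Suppose that the probability of faking is determined by the apparent past and the prescribed action. Then the apparent play is generated as under the fixed profile, except that bad events are more likely. So its distribution has a density with respect to $\Pr$, namely, the product of the likelihood ratios of the chance events.

We compare two such deviations by the following inequality. If $0\le Y\le X$, $\E X=1$, $\E Y=1-d$, and $u\ge C-B$ almost surely, then
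\begin{equation}\label{two}
\E\big[X(u-C)\big]\ge\E\big[Y(u-C)\big]-dB.
\end{equation}
Indeed, $(X-Y)(u-C+B)\ge0$. In the applications, $X$ describes a cheating agent, and $Y/(1-d)$ describes an honest agent facing a cheating principal. A mechanism that protects the latter can charge the former at most $dB$ in expectation.

\subsection{The window project}

The project has parameters $k$, $\eta\in(0,1)$ and $q=k^{-2}$. Each round $s=0,\dots,k-1$ has a step of the agent and then a step of the principal. Round $k$ has only a step of the agent.
\begin{itemize}
\item The agent \emph{tries} or \emph{skips}, and he is lucky with probability $q$. The consequence is a \emph{success} if he tries and is lucky.
\item The principal \emph{waits} or \emph{closes}, and she has a bad event with probability $\eta$. The consequence is a \emph{closure} if she closes or has the bad event. The window is \emph{open} until the first closure.
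\item A success in round $s$ with an open window is worth $w_s/q$ to the principal. Here $w_s=\eta$ for $s<k$, and $w_k=1$. These amounts add up, and there are no other valuations.
\end{itemize}
It is efficient always to try and to wait. Since $\eta+(1-\eta)\cdot1=1$, the expected future value is then $1$ at the start of every round with an open window. So $V=1$, and the agent has damage at most $1$.

Put
\[
r_s=1-(1-\eta)^{k-s},\qquad d=1-r_0=(1-\eta)^k.
\]
Then $r_k=0$ and $r_s=\eta+(1-\eta)r_{s+1}$. We call a play \emph{active} until its first success or closure. For any strategy profile, we define two deviations. They act only while the play is active, and they use only the deviator's own information.

\emph{The agent's deviation.} If his strategy says to try in round $s$, then he fakes with probability $1-r_s$. The likelihood ratio is $r_s$ for a success and at least $1$ otherwise. Let $X$ be the density.

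\emph{The principal's deviation.} If her strategy says to wait in round $s$, then she fakes with probability $1-r_{s+1}/r_s$. The likelihood ratio is $1/r_s$ for the bad event and $r_{s+1}/r_s$ otherwise. Let $Y$ be $r_0$ times the density.

The final values of $X$ and $Y$ are as follows.
\begin{center}
\begin{tabular}{l|c|c}
& $Y$ & $X$\\ \hline
activity ends by a success in round $s<k$ & $r_s$ & $\ge r_s$\\
activity ends by a prescribed closing in round $s$ & $r_s$ & $\ge1$\\
activity ends by a bad event after waiting & $1$ & $\ge1$\\
the play is active at the start of round $k$ & $0$ & $\ge0$
\end{tabular}
\end{center}
Hence $0\le Y\le\min(X,1)$ and $\E Y=1-d$.

\begin{proof}[Proof of Theorem~\ref{tight}]
First let $n=1$, $\Delta_1=1$ and $B_1=B$. Take $\eta=B/k$ with $k$ large, and let the profile consist of the strategies in Definition~\ref{guar}. The real and the apparent utilities are equal. So the guarantees give $\E[Xu_0]\ge C_0$ and $\E[Y(u_1-C_1)]\ge0$. By \eqref{two},
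\begin{equation}\label{dual}
C_0+C_1\le\E[XW]+dB.
\end{equation}
Under the agent's deviation, the window is open in round $s$ with probability at most $(1-\eta)^s$. An earlier success has probability at most $kq$. Therefore,
\[
\E[XW]\le\sum_{s=0}^kw_s\big((1-\eta)^sr_s+kq\big)=1-d-k\eta d+\frac{k\eta+1}{k}.
\]
As $k\eta=B$, the loss is at least $d-(B+1)/k$. This tends to $e^{-B}$ as $k\to\infty$.

In general, we run $n$ window projects one after the other, with the same principal. The $i$th one belongs to agent $i$, has $\eta=B_i/(k\Delta_i)$, and its values are multiplied by $\Delta_i$. The functions $V^S$ are sums over the copies, so agent $i$ has damage at most $\Delta_i$.

Let $X_i$, $Y_i$ and $d_i$ be as above for the $i$th copy. If all agents deviate, then the density is $X=\prod_jX_j$, and the principal's guarantee applies to it. The function $Y_i\prod_{j\ne i}X_j$ is at most $X$. It is $1-d_i$ times the density of a joint deviation of the players other than $i$. Applying \eqref{two} to each agent gives
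\[
\sum_{i=0}^nC_i\le\E[XW]+\sum_{i=1}^nd_iB_i.
\]
The estimate of $\E[XW]$ holds for each copy separately, and the theorem follows.
\end{proof}

\subsection{Nash equilibria}

\begin{proof}[Proof of Theorem~\ref{nash}]
We may assume that $\Delta=1$. Take the window project with $\eta=(B+2)/k\le1/4$. For $s<k$, put $t_s=\eta(k-s)$ and $\eps_s=e^{-t_s/2}/4$. All sums over $s$ below run over $0\le s<k$. Note that $\sum_s\eta\eps_s\le\frac14\int_0^\infty e^{-t/2}\,dt=\frac12$.

We add private benefits in the rounds $s<k$, available while the window is open. Skipping gives the agent $(1-\eps_s)\eta$. Closing gives the principal $(1-\eps_s)(1-\eta)$. The efficient plan, its continuation values and the damage remain the same.

Fix an equilibrium as in the theorem. Let $C=\E u_1$, and let $b=-p_0-p_1\ge0$ be the burnt money. Let $o_s$ be the probability that the window is open at the start of round $s$. Let $x_s$ and $z_s$ be the probabilities that it is open and, respectively, the agent skips or the principal closes in that round. Each such action wastes an $\eps_s$ fraction of the expected value it gives up. Hence
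\begin{equation}\label{ell}
\ell:=1-\E W\ge\sum_s\eps_s\big(\eta x_s+(1-\eta)z_s\big).
\end{equation}
From $o_{s+1}=(1-\eta)(o_s-z_s)$, we get
\begin{equation}\label{open}
(1-\eta)^{k-s}o_s=d-\sum_{j<s}(1-\eta)^{k-j}z_j.
\end{equation}

\emph{The agent's deviation.} Let $G$ be his expected benefit from the faked steps. The equilibrium condition says that
\begin{equation}\label{ic1}
\E\big[X(u_1-C)\big]+G\le0.
\end{equation}
While the play is active, all likelihood ratios so far are at least $1$. So under the deviation, round $s$ starts active and prescribes trying with probability at least $o_s-x_s-kq$. Using \eqref{open} and $0\le(1-\eta)^{k-s}(o_s-x_s)\le d$, we obtain
\begin{align*}
G&\ge\sum_s(1-\eps_s)\,\eta\,(1-\eta)^{k-s}(o_s-x_s)-\eta\\
&\ge k\eta d-\frac d2-\eta-\sum_s(1-\eta)^{k-s}\big(\eta x_s+t_sz_s\big).
\end{align*}
Now $(1-\eta)^{k-s}\le e^{-t_s}\le4\eps_s$ and $t_se^{-t_s}\le\frac2e\,e^{-t_s/2}\le4\eps_s(1-\eta)$. By \eqref{ell}, the last sum is at most $4\ell$. Thus
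\begin{equation}\label{G}
G\ge\big(B+\tfrac32\big)d-\eta-4\ell.
\end{equation}

\emph{The principal's deviation.} She fakes in round $s$ with probability at most
\[
(1-\eta)^s\,\frac{r_s}{r_0}\Big(1-\frac{r_{s+1}}{r_s}\Big)=\frac{\eta d}{(1-\eta)r_0}.
\]
Couple the deviation with the equilibrium until she fakes. Faking yields $(1-\eps_s)(1-\eta)$, and it gives up an expected future total valuation of at most $1-\eta$. So the deviation lowers the expected real total valuation by at most $\sum_s\eta\eps_sd/r_0\le d/(2r_0)$. Her utility is the total valuation minus $u_1+b$. Her equilibrium condition, multiplied by $r_0$, therefore gives
\begin{equation}\label{ic0}
\E\big[Y(u_1-C)\big]\ge-\frac d2-\big(\E[Yb]-r_0\E b\big)\ge-\frac d2-d\,\E b.
\end{equation}
In the last step we used $Y\le1$.

By \eqref{two}, \eqref{ic1} and \eqref{ic0}, we have $G\le(B+\frac12+\E b)d$. With \eqref{G}, this gives $4\ell+d\,\E b\ge d-\eta$. Hence
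\[
V-\E(u_0+u_1)=\ell+\E b\ge\frac{d-\eta}4 .
\]
As $k\to\infty$, the right-hand side tends to $e^{-B}/(4e^2)>e^{-B}/30$.
\end{proof}

In this project, $V=\Delta$ and $v_1\ge0$. Suppose that we only know that the agent never pays more than $B$, and that the principal's expected utility is nonnegative. Then $u_1\ge-B$ and $\E u_1\le\Delta$. So the theorem also covers this form of limited liability, with $B+\Delta$ in place of $B$.

\subsection{The race}

\begin{proof}[Proof of Proposition~\ref{race}]
Fix the strategies in Definition~\ref{guar}. Let $j=\lceil B\rceil+1\le k$ and $d=4^{-j}$. For $0\le s\le j$, put
\[
X_s=1+d\,\frac{4^s-1}3,\qquad Y_s=X_s-d\,4^s.
\]
The $Y_s$ are positive and decreasing, and
\[
Y_s+X_{s+1}=2X_s,\qquad X_{s+1}+Y_{s+1}=2Y_s.
\]
Call the apparent play \emph{undecided} as long as the agent has had no lucky coin and the principal has had no bad one. A joint deviation can observe this. Both deviations act only in the rounds $s<j$, while the play is undecided.

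In the first one, the agent fakes with probability $1-Y_s/X_s$. Its density $X$ moves from $X_s$ to $Y_s$ after a lucky coin, and to $X_{s+1}$ otherwise. In the second one, the principal fakes with probability $1-Y_{s+1}/Y_s$. Let $Y$ be $1-d$ times its density. It moves from $Y_s$ to $X_{s+1}$ after a bad coin, and to $Y_{s+1}$ otherwise. If the play is decided in the first $j$ rounds, then $X=Y$. Otherwise $X=X_j>Y_j=Y$. So \eqref{dual} holds, as before.

Let $W^*$ be the value that honest play would produce from the same coins. Then $W\le W^*$. Round $s<j$ is reached undecided with $\Pr$-probability $4^{-s}$. There, the agent's coin moves the conditional expectation of $W^*$ by $\pm1$ and that of $X$ by $\mp d\,4^s$. Adding these covariances gives $\E[XW^*]=2-jd$. So the loss is at least $(j-B)d\ge d\ge4^{-B-2}$.
\end{proof}

\section{Private capability trees}\label{tender}

We now add the tendering stage of \cite{Cs06}. The owners of the steps, the sets $K_t$ and the capabilities of the principal are public. The remaining data of agent $i$, together with $B_i$, form his private type $\theta_i$. The planner may reject an agent. Then he gets utility $0$, and his steps produce a fixed null consequence.

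Let $V(\theta)$ be the optimum over all choices of the accepted team. Let $\Gamma(\theta)$ be the largest total guarantee provided by our two mechanisms, over all teams and plans, with $\Delta_i$ and $R_i$ equal to the damage and the influence. Let $\Gamma(\theta_{-i})$ be the same with $i$ rejected. Then $L=V(\theta)-\Gamma(\theta)$ is at most each of the loss bounds in Theorems~\ref{trust} and~\ref{infl}, calculated for an optimal team.

In the \textbf{second-price mechanism with deposits}, the agents report types $\hat\theta$. The planner runs a mechanism attaining $\Gamma(\hat\theta)$. She chooses the constants so that each agent is guaranteed
\[
C_i=\Gamma(\hat\theta)-\Gamma(\hat\theta_{-i})\ge0,
\]
and the principal is guaranteed the rest. For a rejected agent, this formula gives $0$.

\begin{Corollary}
A truthful agent has $\E u_i\ge0$ and $u_i\ge-B_i$, whatever the others report and do. At every type profile, truthful play has expected total utility at least $V(\theta)-L$, and no single player can gain more than $L$ by deviating from it.
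\end{Corollary}

\begin{proof}
Our proofs of the guarantee of a truthful player use only that his own part of the project is described correctly. This gives the first statement and the bound on the total utility.

If only agent $i$ deviates, then the others together secure $\Gamma(\hat\theta)-C_i=\Gamma(\theta_{-i})$. So he gets at most $V(\theta)-\Gamma(\theta_{-i})$. Truthfulness gives him at least $\Gamma(\theta)-\Gamma(\theta_{-i})$. If only the principal deviates, then the agents keep their guarantees. So she gets at most $L$ more than her own guarantee.
\end{proof}

As in \cite{Cs06}, the second-price stage need not be collusion-resistant, and it need not be individually rational for the principal. We have also made no claim about risk-averse players or about computing the mechanisms efficiently. The best constant in the exponent of Theorem~\ref{infl} remains open; it lies between $1/5$ and $\ln 64$.

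\end{document}
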